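# A SHORT PROOF OF THE CONTINUOUS CLASSIFICATION OF EUCLIDEAN GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Euclidean graph consists of $m$ unordered points in $\mathbb R^n$, some of which are joined by non-crossing segments. This paper gives a short construction of an invariant that is (1) complete under rigid motion, (2) sufficient to reconstruct the graph, (3) Lipschitz continuous with constant 2, and (4) computable in time $O(m^n)$, with a metric computable in time $O(m^{n+1}\log^2m)$. The main theorem of *Complete and continuous representations of Euclidean graphs* claims such a classification by the Simplexwise Centered Distribution. That theorem is false as printed, because this distribution does not determine the edges. The corrected theorem proved here keeps or improves each of its bounds for all Euclidean graphs. The proof uses sorting in place of bottleneck matchings, optimal transport and the strength of a simplex.

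## 1 MOTIVATIONS FOR A SIMPLER CLASSIFICATION OF EUCLIDEAN GRAPHS

The atoms and bonds of a molecule form a graph whose shape does not depend on its position in space or on a numbering of the atoms. Positions are known only approximately, so a useful description of this shape must be stable under noise.

A *Euclidean graph* $G\subset\mathbb R^n$ has a set $V$ of $m\ge2$ distinct vertices and straight edges that meet only at endpoints. A *rigid motion* is an orientation-preserving isometry. An isometry *relates* two graphs if it maps the vertices and edges of one onto those of the other.

The dimension $n$ is fixed, and constants in $O(\cdot)$ may depend on it. Arithmetic operations, comparisons and square roots have unit cost. The following problem comes from Anonymous, cited below as [S].

**Problem 1.1.** *Find an invariant $I$ of Euclidean graphs on $m$ vertices in $\mathbb R^n$, and a metric on its values, with the following properties.*

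***(a) Completeness:*** *$I(G)=I(G')$ exactly when a rigid motion relates $G$ and $G'$.*

***(b) Lipschitz continuity:*** *moving each vertex by at most $\varepsilon$, with the edges kept, moves $I(G)$ by at most $\lambda\varepsilon$ for a constant $\lambda$.*

***(c) Computability:*** *both $I$ and the metric need time polynomial in $m$.*

***(d) Reconstructability:*** *$G$ can be rebuilt from $I(G)$ up to rigid motion.*

Theorem 4.4 of [S] asserts a solution with explicit bounds. It cannot be proved literally, since Example 2.1 refutes its completeness claim.

**The key contribution** is a short proof of the corrected statement, Theorem 4.2, which changes the invariant and the metric but weakens none of the bounds. The main idea is to sort all numbers in an invariant, ignore the small gaps between them, and test what remains for *equality*. The least gap size at which two invariants agree gives a metric.

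Section 2 discusses past work, section 3 defines this metric, and section 4 applies it to graphs. Appendices A and B contain the whole proof. The independent appendix C treats the remaining claims of [S, Theorem 4.4] in their original form.

## 2 PAST WORK ON COMPLETE INVARIANTS OF CLOUDS AND GRAPHS

**Anchored coordinates.** Congruence can be tested by trying tuples of points as anchors of a coordinate system, as in Alt et al. (1988). Hordan et al. (2023) and Nigam et al. (2023) describe clouds completely by using the center and $n-1$ anchors. Cen et al. (2025) give polynomial-time canonical forms of geometric graphs. The completeness argument below is the standard one and follows Hordan et al. in using determinants and anchors of maximal rank.

**Continuous metrics on clouds.** Widdowson & Kurlin (2023) solved Problem 1.1 for graphs without edges. They make an orientation sign continuous by multiplying it by the *strength* of a simplex, and compare invariants by two levels of matchings. Further metrics on clouds appear in Kurlin (2024; 2027). I use a determinant divided by a power of the radius instead of the strength. I recall a similar normalization by the radius in Kurlin's work and do not claim it as new.

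**Metrics from equality tests.** Mémoli & Wan (2019) and Mémoli et al. (2021) express a distance between ultrametric spaces as the least scale at which their quotients are isometric. This is the closest precedent I know for section 3, whose metric is not an ultrametric and is Lipschitz in real coordinates. Testing nested sets for equality by sorting is classical (Aho et al., 1974).

**The invariant of [S].** Put the center of mass of $V$ at $0$ and choose $n-1$ vertices $A=\{p_1,\dots,p_{n-1}\}$. The *Oriented Centered Distribution* $\mathrm{OCD}(G;A)$ records the distances within $A\cup\{0\}$ and one column for each other vertex $q$. This column holds the distances from $q$ to $A\cup\{0\}$ and the sign of $\det(q-p_1,\dots,q-p_{n-1},q)$. The orders of $A$ and of the columns are factored out. The *Simplexwise Centered Distribution* $\mathrm{SCD}(G)$ is the multiset of all OCDs.

Edges enter only through the choice of distance, for which [S] offers two options. The *signed* distance is $|p-q|$ for adjacent points and $-|p-q|$ otherwise. The *path* distance is measured in $G$ after joining every vertex to $0$.

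The proof of [S, Lemma C.2(c)] reads all edges from one OCD, although an OCD sees only edges that meet $A$. For $n=1$ it sees none. For $n\ge2$, the following parity construction, in the spirit of Cai et al. (1992), shows that all OCDs together do not suffice either.

**Example 2.1** (SCD is incomplete for both distances). Let $u_1,\dots,u_n$ be the standard basis, $n\ge2$, and let $\rho_i$ change the sign of the $i$-th coordinate. Let $V$ consist of

- the points $\pm(2i-1)u_i$ and $\pm2iu_i$ for $i=1,\dots,n$;
- the points $(\pm1,\dots,\pm1)$ with an even number of minus signs.

The center of mass is $0$. Let $G$ have the $n$ edges $[(2i-1)u_i,\,2iu_i]$. Obtain $G'$ by replacing the edge $[u_1,2u_1]$ with $[-u_1,-2u_1]$.

An isometry $G\to G'$ would fix $0$ and preserve the norms of the endpoints of edges. It would therefore be $\rho_1$, which does not preserve $V$. So $G$ and $G'$ are not isometric.

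Given $A$, let $j$ be the first index whose coordinate axis contains no point of $A$. The rotation $f=\rho_1\rho_j$ preserves $V$ and every axis, so $A\mapsto f(A)$ is an involution on $(n-1)$-vertex subsets. The graphs $f(G)$ and $G'$ differ only in the edge on axis $j$, which misses $f(A)$.

This edge affects no signed distance to $f(A)\cup\{0\}$. It affects no such path distance either, because in both graphs the path distance from $q$ to $0$ is $|q|$, and that between non-adjacent vertices $p,q$ is $|p|+|q|$. Hence
$$\mathrm{OCD}(G;A)=\mathrm{OCD}(f(G);f(A))=\mathrm{OCD}(G';f(A))$$
for every $A$, and $\mathrm{SCD}(G)=\mathrm{SCD}(G')$. In $\mathbb R^3$ these graphs have 16 vertices and 3 edges.

## 3 A CONTINUOUS METRIC ON TABLES OF REAL NUMBERS

This section involves no geometry. Fix positive integers $N$ and $c$.

**Definition 3.1** (tables and cuts). A *table* is a pair $(t,T)$. Here $t=(t_1\le\dots\le t_N)$ is a list of real numbers, and $T$ is a non-empty finite set of *blocks*. Each block is a non-empty finite set of *rows* in $\mathbb R^c$, and every entry of every row occurs in $t$. The *gaps* are $g_k=t_{k+1}-t_k$.

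For a set of *cuts* $K\subset\{1,\dots,N-1\}$, the *code* of an entry $x$ is $\#\{k\in K:t_k<x\}$. Replacing every entry of $T$ by its code gives a set of sets of integer rows, denoted by $T/K$. Each table is coded using its own list.

**Definition 3.2** (Gap Metric GM). For $r\ge0$, tables $(t,T)$ and $(t',T')$ are *$r$-close* if

1. $|t_k-t'_k|\le r$ for all $k$, and
2. $T/K_r=T'/K_r$, where $K_r=\{k:g_k+g'_k>2r\}$.

The *Gap Metric* GM is the least $r$ for which the tables are $r$-close.

**Example 3.3** (a small exchange). Let $0<\delta<\frac12$ and $t=t'=(0,\delta,1,2)$. Let $T$ and $T'$ have the single blocks $\{(0,1),(\delta,2)\}$ and $\{(\delta,1),(0,2)\}$. For $r<\delta$ all gaps are cuts, and the coded blocks differ. For $r=\delta$ the first cut disappears, and both blocks become $\{(0,1),(0,2)\}$. So $\mathrm{GM}=\delta$.

**Theorem 3.4** (axioms, continuity and computability of GM).

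***(a)*** *GM is a well-defined metric on tables.*

***(b)*** *Let $t$ be the sorted list of numbers $y_1,\dots,y_N$, and write each entry of $T$ as a specified $y_i$, allowing repeated rows and blocks. If every $y_i$ is replaced by $y_i'$ with $|y_i-y_i'|\le r$, the table moves by at most $r$ in GM.*

***(c)*** *Let two tables be given by at most $b$ blocks of at most $s$ rows, and let their lists be given by $O(bs)$ values with multiplicities, in any order. Then GM can be computed in time $O(bs\log^2(2bs))$.*

## 4 A COMPLETE INVARIANT OF EUCLIDEAN GRAPHS UNDER RIGID MOTION

Translate $G$ so that the center of mass of $V$ is $0$, and put $R=\max_{p\in V}|p|>0$.

**Definition 4.1** (Anchored View Table AVT). For a tuple of *anchors* $A=(a_1,\dots,a_{n-1})\in V^{n-1}$, with repetitions allowed, give each vertex $p$ the coordinates
$$x_A(p)=\left(|p|,\ |p-a_1|,\ \dots,\ |p-a_{n-1}|,\ \frac{\det(a_1,\dots,a_{n-1},p)}{(2n-1)R^{n-1}}\right).$$
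The *view* from $A$ is the whole graph written in these coordinates:
$$W_A=\{(x_A(p),x_A(q)):p,q\in V,\ p=q\text{ or }[p,q]\text{ is an edge}\}\subset\mathbb R^{2n+2}.$$
The *Anchored View Table* $\mathrm{AVT}(G)=(t,T)$ has the views as its blocks. Its list $t$ consists of all coordinates of all $x_A(p)$, each taken with both signs, so $N=2(n+1)m^n$. The *mirror* table $\overline{\mathrm{AVT}}(G)$ is obtained by negating the two determinant entries in every row.

The table is stored as the unsorted array of all $x_A(p)$ together with one edge list shared by all views. Its *collapsed form* lists each distinct view once and gives the distinct values of $t$ with multiplicities.

**Theorem 4.2** (completeness and continuity of AVT). *Let $G,G'\subset\mathbb R^n$ be Euclidean graphs with $m$ vertices and at most $e$ edges each.*

***(a)*** *The graphs are related by a rigid motion if and only if $\mathrm{AVT}(G)=\mathrm{AVT}(G')$. They are isometric if and only if $\mathrm{AVT}(G)$ equals $\mathrm{AVT}(G')$ or $\overline{\mathrm{AVT}}(G')$. The table is computable in time $O(m^n)$, and $G$ can be reconstructed from it, up to rigid motion, in polynomial time.*

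***(b)*** *GM on these tables is a metric on graphs up to rigid motion. It is computable in time $O(m^{n-1}(m+e)\log^2m)$, which is always $O(m^{2n-0.5}\log^nm)$.*

***(c)*** *From collapsed forms with at most $l$ views each, GM is computable in time $O(l(m+e)\log^2m)$, which is always $O(l^2m^{1.5}\log^nm)$.*

***(d)*** *Moving each vertex of $G$ by at most $\varepsilon$, with the edges kept, changes $\mathrm{AVT}(G)$ by at most $2\varepsilon$ in GM.*

## 5 A COMPARISON OF BOUNDS AND A DISCUSSION OF SIGNIFICANCE

The single metric GM takes over the roles of both metrics in [S], the Simplexwise Bottleneck Metric (SBM) and the Earth Mover's Distance (EMD). Table 1 omits factors depending only on $n$, and in each column $l$ is the collapsed size of the respective invariant.

Table 1: The claimed bounds and the corrected theorem.

| | [S, Theorem 4.4] | Theorem 4.2 |
|---|---|---|
| completeness | fails by Example 2.1 | all Euclidean graphs |
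| time for the invariant | $m^n$ | $m^n$ |
| time for the metric | $m^{2.5(n-1)}+m^{2n-0.5}\log^nm$ | $m^{n-1}(m+e)\log^2m$ |
| time after collapsing | $l^2m^{1.5}\log^nm+l^3\log l$ | $l(m+e)\log^2m$ |
| Lipschitz constant | 2 or 4 | 2 |

The proof needs no estimate for the strength, no matching or flow algorithm, and no geometric data structure. Beyond sorting and elementary linear algebra, it uses only Hadamard's inequality and the bound $e\le3m$ for plane graphs.

The simplification does not come from a degenerate metric. Suppose that $\mathrm{GM}=r$. Entries with equal codes have no cut between their positions in the lists, and every other gap is at most $2r$. So these entries differ by at most $(2N-1)r$, and each view of one graph is that close, in the Hausdorff distance for the maximum norm, to a view of the other.

Graphs with different numbers of vertices can also be compared. Repeating every element of both lists equally often does not change GM, so any lists can first be stretched to a common length.

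## REFERENCES

A. Aho, J. Hopcroft, and J. Ullman. *The Design and Analysis of Computer Algorithms*. Addison-Wesley, 1974.

H. Alt, K. Mehlhorn, H. Wagener, and E. Welzl. Congruence, similarity, and symmetries of geometric objects. *Discrete & Computational Geometry*, 3:237–256, 1988.

[S] Anonymous. Complete and continuous representations of Euclidean graphs. Manuscript under double-blind review.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

J. Cen et al. Universally invariant learning in equivariant GNNs. arXiv:2510.13169, 2025.

A. Efrat, A. Itai, and M. Katz. Geometry helps in bottleneck matching and related problems. *Algorithmica*, 31:1–28, 2001.

S. Hordan, T. Amir, S. Gortler, and N. Dym. Complete neural networks for complete Euclidean graphs. arXiv:2301.13821, 2023.

V. Kurlin. Polynomial-time algorithms for continuous metrics on atomic clouds of unordered points. *MATCH Commun. Math. Comput. Chem.*, 91:79–108, 2024.

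V. Kurlin. Complete invariants of atomic clouds under rigid motion with Lipschitz continuous metrics in a polynomial time. *MATCH Commun. Math. Comput. Chem.*, 97:379–428, 2027.

F. Mémoli, Z. Smith, and Z. Wan. The Gromov-Hausdorff distance between ultrametric spaces: its structure and computation. arXiv:2110.03136, 2021.

F. Mémoli and Z. Wan. On $p$-metric spaces and the $p$-Gromov-Hausdorff distance. arXiv:1912.00564, 2019.

J. Nigam, S. Pozdnyakov, K. Huguenin-Dumittan, and M. Ceriotti. Completeness of atomic structure representations. arXiv:2302.14770, 2023.

J. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41:338–350, 1993.

A. Punnen and K. Nair. Improved complexity bound for the maximum cardinality bottleneck bipartite matching problem. *Discrete Applied Mathematics*, 55:91–93, 1994.

D. Widdowson and V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. In *Proceedings of CVPR*, 2023.

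## A PROOFS OF ALL RESULTS FROM SECTION 3 FOR TABLES

**Lemma A.1** (removing cuts). *If $K\subset L$ and $T/L=T'/L$, then $T/K=T'/K$.*

*Proof.* Since $t$ is sorted, $\{k\in L:t_k<x\}$ is an initial segment of $L$. So if $x$ has code $j$ for $L$, its code for $K$ is the number of elements of $K$ among the first $j$ elements of $L$. This rule is the same for both tables. □

*Proof of Theorem 3.4(a).* The set $K_r$ loses $k$ exactly when $r$ reaches $(g_k+g'_k)/2$, and $T/\emptyset=T'/\emptyset=\{\{0\}\}$. By Lemma A.1, condition 2 therefore holds on an interval $[r_0,\infty)$, where $r_0$ is $0$ or one of the numbers $(g_k+g_k')/2$. Thus
$$\mathrm{GM}=\max\{\|t-t'\|_\infty,\ r_0\}.\tag{1}$$

Symmetry is clear, and equal tables have distance $0$. If $\mathrm{GM}=0$, then $t=t'$ and every positive gap is a cut. Different values then have different codes, so $T=T'$.

For the triangle inequality, let $(t,T),(t',T')$ be $r$-close and let $(t',T'),(t'',T'')$ be $s$-close. Condition 1 gives
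$$|t_k-t''_k|\le r+s,\qquad |g_k-g'_k|\le2r,\qquad |g'_k-g''_k|\le2s.$$
Put $K=\{k:g_k+g''_k>2(r+s)\}$. Each $k\in K$ satisfies both $g_k+g'_k>2r$ and $g'_k+g''_k>2s$. Lemma A.1 gives $T/K=T'/K=T''/K$, so the first and third tables are $(r+s)$-close. □

*Proof of Theorem 3.4(b).* At least $k$ of the $y_i$ are at most $t_k$, so $t'_k\le t_k+r$. By symmetry, condition 1 holds.

Let $k\in K_r$. Both $g_k$ and $g'_k$ are positive, because $g_k+g'_k>2r\ge|g_k-g'_k|$. So the sets $S=\{i:y_i\le t_k\}$ and $S'=\{i:y'_i\le t'_k\}$ both have $k$ elements. If they differed, there would be $i\in S\setminus S'$ and $j\in S'\setminus S$, and then
$$g_k+g'_k\le(y_j-y_i)+(y'_i-y'_j)\le2r,$$
a contradiction. Hence $S=S'$ for every cut. So each $y_i$ has the same code as $y'_i$, which gives condition 2. □

*Proof of Theorem 3.4(c).* Sort the given values. One pass through both lists finds $\|t-t'\|_\infty$ and the $O(bs)$ indices with $g_k+g'_k>0$.

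To test condition 2 for a given $r$, find each code by binary search among the cuts. Sort the rows in each block and delete repeats. Then sort the blocks lexicographically, delete repeats, and compare the two results. This test takes time $O(bs\log(2bs))$. A binary search among the candidates for $r_0$ needs $O(\log(2bs))$ tests, and (1) gives GM. □

## B PROOFS OF ALL RESULTS FROM SECTION 4 FOR EUCLIDEAN GRAPHS

Call $A\in V^{n-1}$ *maximal* if its linear span has the largest possible dimension.

**Lemma B.1** (locating a vertex). *Let $A$ be maximal and $p\in V$. At most two points $y\in\mathbb R^n$ satisfy $|y|=|p|$ and $|y-a_i|=|p-a_i|$ for all $i$. Among them, only $y=p$ gives $\det(A,y)$ the same sign as $\det(A,p)$.*

*Proof.* The equations give $y\cdot a_i=p\cdot a_i$. So $y$ and $p$ have the same orthogonal projection to $L=\operatorname{span}A$, and their normal components have equal lengths. If $p\in L$, then $y=p$. Otherwise the anchors are independent, since replacing a redundant anchor by $p$ would enlarge the span. Then $L$ is a hyperplane, and $y$ is either $p$ or its reflection in $L$. These two points give determinants of opposite signs. □

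Every view $W_A$ reveals the vector $x_A(a_i)$, which is the only half-row whose distance to the $i$-th anchor is $0$. Thus **a view determines the norms and mutual distances of its anchors**, and hence their Gram matrix.

*Proof of Theorem 4.2(a).* Rotations about $0$ preserve distances, determinants and $R$, so AVT is invariant under rigid motion.

Conversely, suppose that the tables are equal. Choose a maximal $A$ in $G$ and a tuple $A'$ in $G'$ with the same view. Their Gram matrices agree, so an orthogonal map takes $A'$ to $A$. Since $A$ lies in a hyperplane through $0$, this map can be chosen to preserve orientation. After rotating $G'$, we may assume that $A'=A$.

Every row of the common view comes from a pair $(p,q)$ in $G$ and from a pair $(p',q')$ in $G'$. For any such pairs, Lemma B.1 gives $p'=p$ and $q'=q$. So the graphs have the same vertices and the same edges.

A reflection negates the determinants and changes nothing else. Every isometry is a rigid motion, possibly composed with one reflection, so the statement about isometry follows.

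Each of the $m^n$ vectors $x_A(p)$ takes constant time to compute. The edge list has size $O(m^n)$, since $e<m$ for $n=1$ and $e\le m^2$ in general.

To reconstruct $G$, choose a view whose Gram matrix has the largest rank, and realize its anchors in $\mathbb R^n$. As in Lemma B.1, a linear system gives the projection of each vertex, its norm gives the length of the normal component, and the determinant gives the side. The rows then give the edges. □

*Proof of Theorem 4.2(b).* The metric axioms follow from part (a) and Theorem 3.4(a). Write out the $m^{n-1}$ views, each with at most $m+2e$ rows, and apply Theorem 3.4(c). The time is $O(m^{n-1}(m+e)\log^2m)$. This is $O(m\log^2m)$ for $n=1$ and $O(m^{n+1}\log^2m)$ for $n\ge2$, both within $O(m^{2n-0.5}\log^nm)$. □

*Proof of Theorem 4.2(c).* Each list has $O(lm)$ distinct values, so Theorem 3.4(c) gives the first bound. For the second, it suffices to show that $m+e=O(lm^{1.5})$. If $n\le2$, then $e\le3m$ by planarity.

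If $n\ge3$, fix a maximal $A$. The two views from $(p,a_1,\dots,a_{n-2})$ and $(p,a_2,\dots,a_{n-1})$ determine $|p|$ and all $|p-a_i|$. By Lemma B.1, they leave at most two choices for $p$. Hence $m\le2l^2$, and $m+e\le m^2\le\sqrt2\,lm^{1.5}$. □

*Proof of Theorem 4.2(d).* By Theorem 3.4(b), it suffices to show that each coordinate of each $x_A(p)$ changes by at most $\eta=2\varepsilon$. This is clear for $|p-a_i|$. The center of mass moves by at most $\varepsilon$, so each centered vertex moves by at most $\eta$. Thus $|p|$ and $R$ also change by at most $\eta$.

Let $D,D'$ be corresponding determinants, and assume by symmetry that $R\ge R'$. Changing one column at a time and using Hadamard's inequality gives $|D-D'|\le n\eta R^{n-1}$. Also $|D'|\le(R')^n$. Therefore
$$\left|\frac D{R^{n-1}}-\frac{D'}{(R')^{n-1}}\right|\le n\eta+R'\left(1-\Big(\frac{R'}R\Big)^{n-1}\right)\le n\eta+(n-1)(R-R')\le(2n-1)\eta.$$
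Dividing by $2n-1$ completes the proof. □

## C PROOFS OF THE SURVIVING CLAIMS FOR THE ORIGINAL INVARIANT

Nothing above depends on this appendix. Use the signed distance and let $m\ge n$.

For $n+1$ points, let $v$ be the signed volume of their simplex and $P$ half the sum of their pairwise distances. Put $F=v|v|/P^{2n-1}$, with $F=0$ if $P=0$. The strength of the simplex is $|F|$.

In [S], the sign in the column of $q$ is replaced by $F/c_n$, evaluated on $A\cup\{0,q\}$, for a constant $c_n$. The distance $M_\infty$ between OCDs is the least maximum-norm difference over reorderings of anchors and columns. SBM and EMD are the bottleneck and optimal transport distances with base distance $M_\infty$.

**Proposition C.1** (what remains true for SCD). *Let $c_n\ge C_n=(2/n)^{2n-1}(2n^2+5n-1)/(2(n!)^2)$, which covers the values $c_2=2\sqrt3$ and $c_3\approx0.43$ in [S]. Then SCD is invariant under rigid motion, is computable in time $O(m^n)$, and determines the vertex set up to rigid motion. SBM and EMD are metrics on SCDs, with Lipschitz constant 2 under perturbations of vertices.*

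*Proof.* The first three claims follow as in Theorem 4.2(a), since Lemma B.1 uses only distances and signs. Reorderings form a finite group of isometries of the maximum norm, so $M_\infty$ is a metric. Bottleneck and transport distances over a metric are again metrics.

For continuity, match every OCD and every column with its perturbation. Distances change by at most $2\varepsilon$, so only $F$ needs an estimate. Move the $n+1$ points linearly, for unit time, at speeds at most $\varepsilon$. If $\Delta$ is their current diameter, Hadamard's inequality and the triangle inequality give
$$|v|\le\frac{\Delta^n}{n!},\qquad|\dot v|\le\frac{2n\varepsilon\Delta^{n-1}}{n!},\qquad P\ge\frac{n\Delta}2,\qquad|\dot P|\le\frac{n(n+1)\varepsilon}2.$$
Along this motion $F$ is continuous. It either vanishes identically or is differentiable outside finitely many times, with
$$|\dot F|\le\frac{2|v||\dot v|}{P^{2n-1}}+\frac{(2n-1)v^2|\dot P|}{P^{2n}}\le\frac{(2/n)^{2n-1}}{(n!)^2}\big(4n+(2n-1)(n+1)\big)\varepsilon=2C_n\varepsilon.$$
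So $F/c_n$ changes by at most $2\varepsilon$. □

The running times of SBM and EMD follow from three known algorithms:

- the $L_\infty$ bottleneck distance between $m$-point sets in $\mathbb R^d$ takes time $O(m^{1.5}\log^dm)$ (Efrat et al., 2001, Theorem 6.5);
- a $k\times k$ bottleneck assignment takes time $O(k^{2.5})$ (Punnen & Nair, 1994);
- an $l\times l$ transportation problem takes time $O(l^3\log l)$ (Orlin, 1993).

Taking $d=n+1$ and $k=\binom m{n-1}$ gives the bounds of [S] with $\log^{n+1}m$ in place of $\log^nm$. The argument in [S] incurs the same extra logarithm, because its columns have $n+1$ coordinates, and I do not claim the printed exponent for SBM or EMD. The metric of Theorem 4.2 meets the printed bounds without this loss.
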